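# The augmented Lagrangian filter method: a short proof for bounded penalties, a counterexample, and a repair

Claude

*Autonomous unpublished manuscript*

**Abstract** We revisit the global convergence theorem for the augmented Lagrangian filter method of Leyffer and Vanaret, under its original smoothness, boundedness and sufficient reduction hypotheses. When the penalty parameter is updated finitely often, a short argument shows that both optimality errors are summable, the multipliers converge, and every limit point is a KKT point. When there are infinitely many restoration steps, limit points are feasible, but the stationarity asserted by the theorem is false. We give a counterexample that is a linear program in two variables. Stationarity is recovered if accepted points must also have a first-order error below a fixed multiple of the reciprocal penalty parameter.

**Keywords** Augmented Lagrangian · Filter methods · Global convergence

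**Mathematics Subject Classification** 90C30

## 1 Introduction

Augmented Lagrangian methods replace a constrained problem by a sequence of bound-constrained ones, and their convergence depends on how accurately these subproblems are solved. We study one rule for deciding this accuracy, for the problem

$$\text{minimize } f(x)\quad\text{subject to } c(x)=0,\quad x\in X:=\{x\in\mathbb R^n: l\le x\le u\},\tag{NLP}$$

where $c:\mathbb R^n\to\mathbb R^m$. Norms are Euclidean, and the columns of $\nabla c$ are the constraint gradients.

A feasible $x$ is a *Fritz John (FJ) point* if there is a pair $(\lambda,v)\ne0$ with $\lambda\ge0$ such that $g=\lambda\nabla f(x)-\nabla c(x)v$ satisfies

$$g_i\le0\ \text{ if } x_i>l_i,\qquad g_i\ge0\ \text{ if } x_i<u_i.\tag{1.1}$$

It is a *Karush–Kuhn–Tucker (KKT) point* if we can take $\lambda>0$. The *linear independence constraint qualification* (LICQ) holds at $x$ if the columns of $\nabla c(x)$ and the coordinate vectors of the active bounds are linearly independent.

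### 1.1 Augmented Lagrangian filter methods

Define the augmented Lagrangian, the constraint violation and the first-order error by

$$\mathcal L_\rho(x,y)=f(x)-y^Tc(x)+\tfrac\rho2\|c(x)\|^2,\qquad \eta(x)=\|c(x)\|,$$

$$\omega_\rho(x,y)=\big\|\min\{x-l,\max\{x-u,\nabla_x\mathcal L_\rho(x,y)\}\}\big\|,$$

with componentwise min and max. Then $(x,y)$ is a KKT pair exactly when $\eta(x)=\omega_0(x,y)=0$. Differentiation gives $\omega_\rho(x,y)=\omega_0(x,y-\rho c(x))$.

Classical methods prescribe vanishing tolerances for these errors (Conn et al. 1992; Birgin and Martínez 2014). Friedlander and Leyffer (2008) replaced the tolerances, for quadratic programs, by a filter in the sense of Fletcher and Leyffer (2002). Leyffer and Vanaret (2020), cited below as LV, extended this approach to (NLP), and Baraldi et al. (2024) developed a filter method for ADMM.

Theorem 1 of LV asserts that, unless the method stops at a KKT point, one of the following holds.

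- **(C1)** There are finitely many penalty updates, and every limit point is a KKT point.
- **(C2)** There are infinitely many restoration steps, and every limit point is a KKT point if it satisfies LICQ and an FJ point otherwise.
- **(C3)** The restoration phase converges to a minimizer of the constraint violation. Section 4 of LV specifies that this minimizer is infeasible.

We do not prove this statement in full for the unmodified method, because (C2) is false. Under the hypotheses of LV, our results are as follows.

1. For the unmodified method, we prove that limit points of the outer iterates are feasible, and we prove the case (C1) in a stronger form (Theorem 1).
2. We disprove both the KKT claim and the FJ claim in (C2) (Proposition 1).
3. We prove both claims after adding one inequality to the acceptance test (Theorem 1).

The argument of LV uses seven lemmas and imports results of Chin and Fletcher (2003) and Friedlander (2002). Ours uses four short lemmas and imports no convergence result. Its main step is to sum the filter inequality over geometric bands of the constraint violation.

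Several ingredients are known. The conclusion $\eta_k\to0$ in Lemma 2 is Lemma 1 of Chin and Fletcher (2003), and a related count of filter entries on a geometric scale appears in Dimou (2026). The identity and the multiplier bound behind (4.4) come from the proof of Lemma 6 in LV. Lemma 4 is the standard normalization argument for approximate KKT sequences (Andreani et al. 2011).

Sections 2 and 3 describe the filter and the algorithm. Section 4 contains the proof, and Sect. 5 the counterexample.

## 2 The filter

We write $\eta_k=\eta(x^{(k)})$ and $\omega_k=\omega_0(x^{(k)},y^{(k)})$ for the errors of the $k$th outer iterate, and $\rho_k$ for its penalty parameter. Fix $\beta,\gamma\in(0,1)$ and $\tau\in(0,\infty]$.

**Definition 1** The filter $\mathcal F_k$ is a finite, nonempty set of pairs $(\eta',\omega')$ with $\eta'>0$ and $\omega'\ge0$. A point $(x,y)$ with $x\in X$ and errors $\eta=\eta(x)$, $\omega=\omega_0(x,y)$ is *acceptable* at iteration $k$ if

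$$\eta\le\beta\eta'\quad\text{or}\quad\omega\le\omega'-\gamma\eta\qquad\text{for all }(\eta',\omega')\in\mathcal F_k,\tag{2.1}$$

and

$$\omega\le\tau/\rho_k.\tag{2.2}$$

**The method of LV is the case $\tau=\infty$**, in which (2.2) is vacuous. A finite $\tau$ gives the repaired method. Deleting dominated entries does not affect (2.1), so we keep them.

Let $\eta_{\min}>0$ be the least violation in $\mathcal F_k$. Let $U=\max\{\omega'/\gamma,\eta'\}$, where $(\eta',\omega')$ is a nondominated entry with least $\omega'$. We use only that $\eta_{\min}\le U<\infty$.

## 3 Algorithm statement

### 3.1 Inner iteration

The inner iteration starts at $\hat x^{(0)}=x^{(k)}$ and keeps $y^{(k)}$ and $\rho_k$ fixed. Put $\hat\eta_j=\eta(\hat x^{(j)})$ and $\hat\omega_j=\omega_{\rho_k}(\hat x^{(j)},y^{(k)})$. For a constant $\sigma>0$, each step must satisfy the sufficient reduction condition LV (3.10):

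$$\mathcal L_{\rho_k}(\hat x^{(j)},y^{(k)})-\mathcal L_{\rho_k}(\hat x^{(j+1)},y^{(k)})\ge\sigma\hat\omega_j.\tag{3.1}$$

At $j=0$, LV use this value of $\hat\omega_0$ in their Sect. 3.3, but use $\hat\omega_0=\omega_k$ in their (4.1). All our results hold with either choice.

Condition (3.1) is a real restriction, because the decrease available near a nondegenerate minimizer is only quadratic in $\hat\omega_j$. Like the theorem of LV, our results concern runs in which the inner solver supplies such steps.

### 3.2 Restoration phase

For a constant $\epsilon>0$, restoration is called when a new inner iterate satisfies

$$\hat\eta_{j+1}\ge\beta U,\qquad\text{or}\qquad \hat\omega_{j+1}\le\epsilon\ \text{ and }\ \hat\eta_{j+1}\ge\beta\eta_{\min}.\tag{3.2}$$

As in LV, restoration uses any solver for minimizing $\eta^2$ over $X$ that either converges to an infeasible local minimizer or drives $\eta$ to zero. In the second case it returns an acceptable point, which Lemma 1 shows to be available.

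### 3.3 Complete algorithm

**Algorithm 1** Choose $x^{(0)}\in X$, $y^{(0)}$, $\rho_0>0$, and a filter $\mathcal F_0$ that contains $(\eta_0,\omega_0)$ if $\eta_0>0$. For $k=0,1,\dots$:

1. Stop if $\eta_k=\omega_k=0$.
2. For $j=0,1,\dots$:
   - Find $\hat x^{(j+1)}\in X$ satisfying (3.1), and set $\hat y^{(j+1)}=y^{(k)}-\rho_kc(\hat x^{(j+1)})$.
   - If (3.2) holds, obtain $(x^{(k+1)},y^{(k+1)})$ from restoration, set $\rho_{k+1}=2\rho_k$, and go to Step 3.
   - Otherwise, if $(\hat x^{(j+1)},\hat y^{(j+1)})$ is acceptable, take it as $(x^{(k+1)},y^{(k+1)})$. Set $\rho_{k+1}=\rho_k$, or optionally choose $\rho_{k+1}\ge2\rho_k$, and go to Step 3.
3. Form $\mathcal F_{k+1}$ from $\mathcal F_k$ by adding $(\eta_{k+1},\omega_{k+1})$ if $\eta_{k+1}>0$.

For $\tau=\infty$ this is Algorithm 3 of LV without the second-order step, which their analysis also omits. We follow their text in doubling the penalty parameter at every restoration. We also take at least one inner step per outer iteration, as their (4.1) and Remark 2 require.

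The optional increase covers the penalty heuristic LV (3.6). LV state that this estimate is bounded, in which case it acts finitely often. Our proofs do not rely on that statement.

## 4 Convergence proof

**Assumption 4.1**

- **A1** The functions $f$ and $c$ are twice continuously differentiable.
- **A2** For each $r\ge 0$, the set $\{x\in X:\eta(x)\le r\}$ is bounded.

Assumption A2 covers both options offered by LV, namely coercivity of $\|c\|$ and finite bounds.

*Outline of the proof.* Lemma 1 shows that an outer iteration can be completed. Lemma 2 bounds the accumulated violation by the accumulated first-order error. With a fixed penalty parameter, (3.1) bounds the latter by a constant plus a vanishing fraction of the former, so both are finite (Lemma 3). Lemma 4 passes to the limit.

**Lemma 1** *The loop in Step 2 is finite. A restoration phase that drives $\eta$ to zero can return an acceptable point.*

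*Proof* Suppose that the loop is infinite. Then (3.2) never holds, so $\hat\eta_j<\beta U$ for $j\ge1$, and the inner iterates are bounded by A2. Hence $\mathcal L_{\rho_k}(\cdot,y^{(k)})$ is bounded below on them, and (3.1) gives $\hat\omega_j\to0$. Eventually $\hat\omega_j\le\min\{\epsilon,\tau/\rho_k\}$. The failure of (3.2) then gives $\hat\eta_j<\beta\eta_{\min}$. Such an iterate is acceptable, a contradiction.

Now put $\mu=\beta\eta_{\min}$, and let $z$ be a restoration iterate with $\eta(z)\le\mu/2$. If $\tau=\infty$, then $z$ is acceptable with any multiplier.

If $\tau<\infty$, consider the compact set $C=\{x\in X:\eta(x)\le\mu\}$, and choose $r$ with $3r\mu^2/8>\max_Cf-\min_Cf$. Every $x\in C$ with $\mathcal L_r(x,0)\le\mathcal L_r(z,0)$ has $\eta(x)<\mu$. A minimizer of $\mathcal L_r(\cdot,0)$ over $C$ is therefore a local minimizer over $X$, and has $\omega_r(x,0)=0$. Any $x\in C$ with $\omega_r(x,0)\le\tau/\rho_k$ gives the acceptable point $(x,-rc(x))$, so an approximate local minimization from $z$ suffices. □

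Every outer iterate after the first is acceptable, and every infeasible one enters the filter. Thus, whenever $\ell<k$ and $\eta_\ell>0$,

$$\eta_k\le\beta\eta_\ell\quad\text{or}\quad\gamma\eta_k\le\omega_\ell-\omega_k.\tag{4.1}$$

**Lemma 2** *Let $(\eta_k)$ and $(\omega_k)$ be nonnegative sequences satisfying (4.1). Then $\eta_k\to0$, and there is an index set $P$ with $\sum_{p\in P}\eta_p<\infty$ such that, for all $N$,*

$$\sum_{k<N}\eta_k\le\sum_{p\in P,\ p<N}\Big(\eta_p+\frac{\omega_p}\gamma\Big).\tag{4.2}$$

*Proof* If $\eta_\ell>0$, then all later terms are at most $\max\{\eta_\ell,\omega_\ell/\gamma\}$. So $(\eta_k)$ is bounded, and the bands

$$B_i=\{k:\beta^{i+1}<\eta_k\le\beta^i\},\qquad i\in\mathbb Z,$$

are empty for all $i$ below some $i_0$. Let $P$ consist of the first index of each nonempty band. Then $\sum_{p\in P}\eta_p\le\sum_{i\ge i_0}\beta^i<\infty$.

If $\ell<k$ lie in the same band, then $\eta_k>\beta\eta_\ell$, so (4.1) gives $\gamma\eta_k\le\omega_\ell-\omega_k$. Summing over consecutive members of a band with first index $p$ gives

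$$\sum_{k\in B_i}\eta_k\le\eta_p+\omega_p/\gamma.$$

Each band is therefore finite, which proves $\eta_k\to0$. Adding these inequalities over the bands with $p<N$ gives (4.2). □

By Lemma 2 and A2, any infinite sequence of outer iterates $x^{(k)}$ is bounded, and its limit points are feasible.

**Lemma 3** *If there are infinitely many outer iterations and finitely many penalty updates, then $\sum_k(\eta_k+\omega_k)<\infty$ and $y^{(k)}$ converges.*

*Proof* Discard finitely many iterates and renumber, which preserves (4.1). We may then assume that $\rho_k=\rho$ and that restoration is never called, so that $y^{(k+1)}=y^{(k)}-\rho c(x^{(k+1)})$. Define

$$d_k=\mathcal L_\rho(x^{(k)},y^{(k)})-\mathcal L_\rho(x^{(k+1)},y^{(k)}),\qquad D_N=\sum_{k<N}d_k,\qquad S_N=\sum_{k\le N}\eta_k.$$

Below, $O(1)$ denotes a bound independent of $N$.

By (3.1), $d_k\ge\sigma\hat\omega_0\ge0$. The two choices of $\hat\omega_0$ differ by at most $\kappa\eta_k$, where $\kappa=\rho\sup_k\|\nabla c(x^{(k)})\|$, because min and max are nonexpansive. With either choice,

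$$\omega_k\le d_k/\sigma+\kappa\eta_k.$$

Substituting this in (4.2), and using $\sum_{p\in P}\eta_p<\infty$, we obtain

$$S_N\le O(1)+\frac{D_N}{\gamma\sigma}.\tag{4.3}$$

The multiplier update gives

$$\mathcal L_\rho(x^{(k+1)},y^{(k+1)})=\mathcal L_\rho(x^{(k+1)},y^{(k)})+\rho\eta_{k+1}^2,\qquad \|y^{(N)}\|\le\|y^{(0)}\|+\rho S_N.$$

Since $f(x^{(N)})$ and $\eta_N$ are bounded, telescoping yields

$$D_N=\mathcal L_\rho(x^{(0)},y^{(0)})-\mathcal L_\rho(x^{(N)},y^{(N)})+\rho\sum_{k=1}^N\eta_k^2\ \le\ O(1)+\rho\,\eta_NS_N+\rho\sum_{k=1}^N\eta_k^2.\tag{4.4}$$

If $S_N\to\infty$, then $\eta_k\to0$ makes the right-hand side of (4.4) equal to $o(S_N)$, which contradicts (4.3). Hence $S_N$ is bounded, and so is $D_N$ by (4.4). It follows that $\sum_k\omega_k<\infty$. Finally, $\sum_k\|y^{(k+1)}-y^{(k)}\|=\rho\sum_k\eta_{k+1}<\infty$. □

**Lemma 4** *Suppose that $\omega_k\to0$ and $x^{(k)}\to x^*$ along a subsequence, with $x^*$ feasible. Then $x^*$ is an FJ point, and it is a KKT point if it satisfies LICQ.*

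*Proof* Pass to a further subsequence along which $(1,y^{(k)})/\|(1,y^{(k)})\|$ converges to a unit vector $(\lambda,v)$. Put $G^{(k)}=\nabla_x\mathcal L_0(x^{(k)},y^{(k)})$.

Since $\omega_k\to0$, we have $\limsup G_i^{(k)}\le0$ if $x_i^*>l_i$, and $\liminf G_i^{(k)}\ge0$ if $x_i^*<u_i$. Dividing by $\|(1,y^{(k)})\|\ge1$ and taking limits gives (1.1).

If $\lambda=0$, then $v\neq0$, and $\nabla c(x^*)v$ vanishes in every coordinate without an active bound. This contradicts LICQ. □

We now collect these results.

**Theorem 1** *Let A1 and A2 hold, and consider a run of Algorithm 1, whose inner steps satisfy (3.1). Either the run stops at a KKT point, or a restoration phase converges to an infeasible local minimizer of $\eta$, or there is an infinite sequence of outer iterates. In the last case, $(x^{(k)})$ is bounded, $\eta_k\to0$, and the following hold for every limit point $x^*$.*

1. *If the penalty parameter is updated finitely often, then, for any $\tau\in(0,\infty]$, we have $\sum_k(\eta_k+\omega_k)<\infty$ and $y^{(k)}\to y^*$, and $(x^*,y^*)$ is a KKT pair.*
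2. *If it is updated infinitely often and $\tau<\infty$, then $\omega_k\to0$ and $x^*$ is an FJ point. If $x^*$ satisfies LICQ, it is a KKT point.*

*Proof* Lemma 1 gives the three alternatives, and Lemma 2 with A2 gives boundedness and feasibility. Part 1 follows from Lemma 3 and the continuity of $\eta$ and $\omega_0$. In part 2, every update at least doubles the penalty parameter, so $\omega_{k+1}\le\tau/\rho_k\to0$ and Lemma 4 applies. □

If the optional increase is used finitely often, then infinitely many updates means infinitely many restoration steps. For $\tau<\infty$, Theorem 1 then gives exactly the alternatives (C1)–(C3). The test (2.2) is a forcing condition, but it tightens only when the penalty parameter grows, and Lemma 3 does not use it.

**Remark 1** The proof of Lemma 6 in LV infers geometric decay of $\max_{\ell\ge k}\eta_\ell$ from the filter. The filter alone does not even give summability. For $i=0,1,\dots$, repeat the value $\eta=\beta^i$ for $\lceil\beta^{-i}\rceil$ iterations, while $\omega$ falls from $2\gamma$ in steps of $\gamma\beta^i$. Then (4.1) holds and $\sum_k\eta_k=\infty$. Lemma 3 closes this gap by using the filter and (3.1) together.

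**Remark 2** One could read (C3) loosely, so that it includes infinitely many restoration outputs approaching the feasible set, where $\eta$ is minimal. With finitely many optional increases, Theorem 1 then gives the printed disjunction for $\tau=\infty$ as well. Under that reading, however, the disjunction says nothing about stationarity when restoration recurs.

## 5 A counterexample

Lemma 7 of LV derives (C2) from the theory of Friedlander (2002). In the form given by Friedlander and Saunders (2002, Lemma 3.4), that theory assumes subproblem tolerances that tend to zero. The filter does not supply them.

**Proposition 1** *Let $\tau=\infty$, $\beta\in(7/8,1)$, $\gamma\in(0,1)$ and $\sigma,\epsilon>0$. For each problem*

$$\text{minimize } s\quad\text{subject to } t=0,\quad 0\le s\le2,\quad -1\le t\le1,\tag{5.1}$$

$$\text{minimize } s\quad\text{subject to } p-q=0,\quad 0\le s\le2,\quad 0\le p,q\le1,\tag{5.2}$$

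*there is a run of Algorithm 1 with infinitely many restoration steps and no FJ limit point. In (5.1), all limit points satisfy LICQ. In both runs, restoration projects the last inner iterate onto the feasible set and applies the first-order multiplier update.*

Both problems have finite bounds. To make $\|c\|$ coercive on the whole space, add $\max\{0,\|x\|^2-7\}^3$ to $c$. This term is twice continuously differentiable and vanishes near $X$.

*Proof* We begin with (5.1), where

$$\mathcal L_\rho\big((s,t),y\big)=s+\frac\rho2\Big(t-\frac y\rho\Big)^2-\frac{y^2}{2\rho}.\tag{5.3}$$

Choose $0<b\le\min\{1,\epsilon\}$ and $\rho_0\ge11(1+3\sigma)$, and put

$$h_i=\tfrac1{10}\big(-\tfrac34\big)^i,\qquad r_i=2^i\rho_0.$$

Start from the first row of the following table, with $i=0$ and $\mathcal F_0=\{(\eta_0,\omega_0)\}$. Each outer iteration takes one inner step.

| $k$ | $\rho_k$ | $x^{(k)}$ | $y^{(k)}/\rho_k$ | $\hat x^{(1)}$ | outcome |
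|---|---|---|---|---|---|
| $3i$ | $r_i$ | $(1,8h_i)$ | $-2h_i$ | $(1,7h_i)$ | accepted |
| $3i+1$ | $r_i$ | $(1,7h_i)$ | $-9h_i$ | $(b,-9h_i)$ | restoration |
| $3i+2$ | $r_{i+1}$ | $(b,0)$ | $6h_{i+1}$ | $(1,8h_{i+1})$ | accepted |

*Multipliers.* An accepted step subtracts the new value of $t$ from $y/\rho$, in agreement with the table. Restoration returns $(b,0)$, where $c=0$, so the first-order update leaves $y$ unchanged. Doubling $\rho$ then turns $-9h_i$ into $-9h_i/2=6h_{i+1}$.

*Sufficient reduction.* In the three rows, the inner step changes $|t-y/\rho|$ as follows:

$$10|h_i|\to9|h_i|,\qquad 16|h_i|\to0,\qquad 6|h_{i+1}|\to2|h_{i+1}|.$$

We have $r_ih_i^2=(9/8)^i\rho_0/100\ge\rho_0/100$, and $s$ increases by at most 1. By (5.3), each step therefore reduces $\mathcal L_{\rho_k}$ by at least

$$\tfrac{19}{200}\rho_0-1>3\sigma.$$

Each component of the vector defining $\omega_\rho$ has absolute value at most $u_i-l_i$. Every first-order error is thus below 3, and (3.1) holds for either choice of $\hat\omega_0$.

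*Acceptance and switching.* The violations entering the filter are $8|h_0|,7|h_0|,8|h_1|,7|h_1|,\dots$, and their successive ratios are $7/8$ and $6/7$. In the first and third rows, therefore, $\hat\eta_1<\beta\eta_{\min}\le\beta U$. Condition (3.2) fails and the point is accepted.

In the second row, the gradient of (5.3) at $\hat x^{(1)}$ is $(1,0)$. Hence

$$\hat\omega_1=b\le\epsilon,\qquad \hat\eta_1=9|h_i|>7|h_i|=\eta_{\min},$$

and restoration is called. Its output is feasible, so it is acceptable and does not enter the filter. The run never stops, because $\omega_k\ge b$ for all $k$.

*Limit points.* These are $(1,0)$ and $(b,0)$. No bound is active at either, so LICQ holds. Condition (1.1) reads $(\lambda,-v)=0$, so neither is an FJ point.

For (5.2), use the same table with $t=p-q$. At the starting point and at each $\hat x^{(1)}$, take $p=\max\{t,0\}$ and $q=\max\{-t,0\}$. Projection gives $p=q=9|h_i|/2$. The values of $\mathcal L_\rho$ and $\eta$ are unchanged, first-order errors remain below 3, and $\hat\omega_1=b$ in the second row. All the preceding checks therefore apply.

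The limit points are now $(1,0,0)$ and $(b,0,0)$. At each, (1.1) requires $\lambda=0$, $-v\ge0$ and $v\ge0$. Neither is an FJ point. □

**Remark 3** Enabling the heuristic LV (3.6) does not change these runs. At every iterate, the constraint gradient $A$ restricted to the free variables has one or two nonzero entries, each equal to $\pm1$, and the reduced Hessian is $\rho_kAA^T$. The estimate is then $\max\{1,\|\rho_kAA^T\|_1/\|A\|_1\}=\rho_k$, so no increase occurs.

**Remark 4** Replacing $s=1$ by $s=b$ throughout the table makes the whole sequence $x^{(k)}$ converge to a single nonstationary point. The run for (5.2) also shows that feasibility and the failure of LICQ do not together imply the FJ conditions, because bound multipliers are sign-constrained.

## 6 Conclusions

With finitely many penalty updates, convergence of the augmented Lagrangian filter method follows from two estimates: the filter gives (4.3), and the multiplier update gives (4.4). Under the original hypotheses, they yield summable errors and convergent multipliers without a constraint qualification.

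With infinitely many restoration steps, the original method guarantees feasible limit points but not stationary ones. The additional test $\omega\le\tau/\rho_k$ restores stationarity. We leave open whether a specific inner solver and restoration method can do so without such a test.

## References

Andreani R, Haeser G, Martínez JM (2011) On sequential optimality conditions for smooth constrained optimization. Optimization 60:627–641

Baraldi R, Leyffer S, Wild SM (2024) Using filter methods to guide convergence for ADMM, with applications to nonnegative matrix factorization problems. Preprint, Optimization Online

Birgin EG, Martínez JM (2014) Practical augmented Lagrangian methods for constrained optimization. SIAM, Philadelphia

Chin CM, Fletcher R (2003) On the global convergence of an SLP-filter algorithm that takes EQP steps. Math Program 96(1):161–177

Conn AR, Gould NIM, Toint PL (1992) LANCELOT: a Fortran package for large-scale nonlinear optimization (release A). Springer, Heidelberg

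Dimou N (2026) A branch-and-filter method for mixed-integer linear programming. arXiv:2610.32165

Fletcher R, Leyffer S (2002) Nonlinear programming without a penalty function. Math Program 91:239–270

Friedlander MP (2002) A globally convergent linearly constrained Lagrangian method for nonlinear optimization. Ph.D. thesis, Stanford University

Friedlander MP, Leyffer S (2008) Global and finite termination of a two-phase augmented Lagrangian filter method for general quadratic programs. SIAM J Sci Comput 30(4):1706–1729

Friedlander MP, Saunders MA (2002) A globally convergent LCL method for nonlinear optimization. Preprint ANL/MCS-P1015-1202, arXiv:math/0301109

Leyffer S, Vanaret C (2020) An augmented Lagrangian filter method. Math Methods Oper Res. https://doi.org/10.1007/s00186-020-00713-x
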